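# A Short Analysis of Incremental Centroid Summarization

Claude

*Autonomous unpublished manuscript*

## Abstract

The CoverSumm algorithm of Chowdhury et al. (2024) maintains the $k$ points of a stream that are nearest to its running mean. It answers from a reservoir of candidates, which it occasionally rebuilds by querying a cover tree. Its main guarantee is that every answer is exact, and that movement of the mean causes $O(D\log n)$ queries in expectation over $n$ i.i.d. points in a $D$-dimensional cube. We prove the query bound by expanding one square and telescoping, without a concentration inequality. The proof covers every value of the threshold parameter and removes the factor $D$. We also bound the queries caused by a full reservoir, which the original analysis does not count. That bound and the $O(k)$ bound on reservoir size need a condition on the data near the mean: both are false for general distributions.

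## 1 Introduction

A centroid-based summary of a set of reviews consists of the $k$ sentences whose vector representations lie closest to the average representation (Radev et al., 2004). Each new sentence moves the average, so keeping the summary current appears to require a nearest neighbour query per arrival.

Chowdhury et al. (2024), cited below as [CS], avoid most of these queries. Their algorithm, CoverSumm, caches the points near the centroid and reuses them until the centroid has drifted too far. Their main result has two parts: the summaries are exact [CS, Proposition 4], and the expected number of queries is $O(D\log n)$ [CS, Proposition 5]. Exactness follows from a classical triangle inequality argument (Verlet, 1967; Song & Roussopoulos, 2001). The query bound rests on a chain of concentration estimates, and we know of no other proof of it.

We replace that chain by a potential function, the squared ratio of the drift to its threshold. A query caused by drift uses up at least one unit of potential, while the $t$-th arrival supplies $O(1/t)$ in expectation. The logarithm is therefore a harmonic sum. Our contributions are the following:

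- We give a short, self-contained proof of exactness and of the query bound, improving $O(D\log n)$ to $O(\log n)$ with an explicit constant (Propositions 1–3 in Section 3.1).
- Like the proof in [CS], Proposition 3 counts queries caused by drift. As a separate supplement, we bound the reservoir size and the queries caused by a full reservoir (Proposition 4).
- We show that this separation is necessary. With a finite capacity and no condition on the distribution, the total number of queries can be linear (Section 4).

## 2 Preliminaries & Background

We fix notation, state what is needed from the index, and review the existing analysis.

### 2.1 Problem Formulation

Points $x_1,x_2,\ldots\in[-b/2,b/2]^D$ arrive one at a time. Let $\mathcal X_t$ be the first $t$ of them, counted with multiplicity, and let $\mu_t$ be their mean. The required summary $\mathrm{knn}(\mathcal X_t,\mu_t)$ consists of the $k$ points of $\mathcal X_t$ nearest to $\mu_t$ in Euclidean distance, or all of them if $t<k$. Ties are broken by arrival order.

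We write $d_j(t)$ for the $j$-th smallest distance from $\mu_t$ to a point of $\mathcal X_t$, with $d_j(t)=\infty$ if $t<j$. We also write
$$B_t(y,r)=\{x\in\mathcal X_t:\|x-y\|\le r\}.$$
Logarithms are natural unless a base is shown.

### 2.2 Nearest Neighbour Data Structures

CoverSumm stores $\mathcal X_t$ in an SG tree, a variant of the cover tree (Beygelzimer et al., 2006). We need only a rooted tree whose nodes are the points, in which each node $q$ stores an upper bound $q.\mathrm{max}$ on its distance to its descendants.

### 2.3 Baseline Analysis

The query bound in [CS] is derived in four steps:

1. Apply Hoeffding's inequality in each coordinate.
2. Combine the coordinates to bound the error of one centroid.
3. Combine two such bounds to control the distance between two centroids.
4. Expand the failure probability $1-(1-\delta)^{2D}$ as a series and integrate over time.

The last step identifies a query with a failure of the bound in the third. That bound concerns two fixed times and a distance $\lambda$ (when the parameter $\alpha$ below equals 1). The algorithm instead tests the distance $\lambda/2$, measured from a time that depends on the data. Completing this route would therefore take further work. Our proof uses none of the four steps.

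## 3 Cover Tree based Summarization (CoverSumm)

The parameters are $\alpha>0$, nonincreasing confidence levels $\delta_t\in(0,1]$, and a capacity $c_{\max}\in\{k+1,k+2,\ldots\}\cup\{\infty\}$. The experiments in [CS] use $\delta_t=1/t$. Set
$$\lambda_t=\sqrt{2\alpha Db^2\log(2/\delta_t)/t}.$$

**Reservoir Search.** A *query* at time $t$ traverses the tree from its root. It maintains the $k$-th smallest distance $\hat d$ from $\mu_t$ to a visited point, with $\hat d=\infty$ until $k$ points have been visited. It skips the subtree at $q$ if $\|q-\mu_t\|-q.\mathrm{max}>\hat d+\lambda_t$. It retains each visited point that is within $\hat d+\lambda_t$ of $\mu_t$, and at the end filters these points using the final value of $\hat d$. The result becomes the reservoir $\mathcal R$.

**CoverSumm Algorithm.** Each arrival is inserted into the tree, and a query is made at time 1. At time $t\ge2$, let $s<t$ be the time of the latest query.

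1. If $\|\mu_t-\mu_s\|\ge\lambda_s/2$, make a query, called a *drift query*.
2. Otherwise, if $|\mathcal R|\ge c_{\max}$, make a query, called a *capacity query*.
3. Otherwise, *admit* $x_t$ to $\mathcal R$ if $\|x_t-\mu_s\|\le d_k(s)+\lambda_s$.

At every time the output is $\mathbf S_t=\mathrm{knn}(\mathcal R,\mu_t)$. The admission radius is the one in Equation 4 of [CS] and in their exactness proof (see also Section 4). We split the number of queries up to time $n$ as
$$n_{\rm rs}=1+n_{\rm drift}+n_{\rm cap}.$$

### 3.1 Theoretical Analysis

The first two propositions hold for every stream. Their proofs condense the arguments in [CS].

**Proposition 1 (Correctness of reservoir search).** *A query at time $t$ returns $B_t(\mu_t,d_k(t)+\lambda_t)$.*

*Proof.* We always have $\hat d\ge d_k(t)$. By the triangle inequality, no point of this ball is skipped, and none is discarded. In particular the $k$ nearest points are visited, so the final filter uses $\hat d=d_k(t)$. ∎

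**Proposition 2 (Exact nearest neighbours).** *For every $t$, $\mathbf S_t=\mathrm{knn}(\mathcal X_t,\mu_t)$.*

*Proof.* Let $s\le t$ be the latest query time. Then $\mathcal R=B_t(\mu_s,d_k(s)+\lambda_s)$ and $\|\mu_t-\mu_s\|<\lambda_s/2$. Any point of $\mathcal X_t\setminus\mathcal R$ is thus farther than $d_k(s)+\lambda_s/2$ from $\mu_t$. The $k$ points of $\mathrm{knn}(\mathcal X_s,\mu_s)$ are all closer than that. Hence $\mathrm{knn}(\mathcal X_t,\mu_t)\subseteq\mathcal R$. ∎

We now count queries in the i.i.d. model of [CS].

**Proposition 3 (Number of reservoir search queries).** *Let the points be i.i.d. from any distribution on $[-b/2,b/2]^D$. For every choice of the parameters,*
$$\mathbb E\,n_{\rm drift}\le\Big(\frac2{\sqrt\alpha}+\frac1\alpha\Big)\log n.$$

*Proof.* Let $u_t=2(\mu_t-\mu_{s(t)})/\lambda_{s(t)}$, where $s(t)\le t$ is the latest query time. Then $\|u_t\|<1$ always, and $u_t=0$ at every query. For $t\ge2$, put $s=s(t-1)$ and
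$$\xi_t=\frac{2(\mu_t-\mu_{t-1})}{\lambda_s}=\frac{2(x_t-\mu_{t-1})}{t\lambda_s}.$$
Let $I_t$ be the indicator of a drift query at time $t$, which is the event $\|u_{t-1}+\xi_t\|\ge1$. If there is no query, then $u_t=u_{t-1}+\xi_t$. So in every case
$$I_t+\|u_t\|^2\le\|u_{t-1}+\xi_t\|^2=\|u_{t-1}\|^2+2\langle u_{t-1},\xi_t\rangle+\|\xi_t\|^2.\tag{1}$$

Let $\mu=\mathbb Ex_1$ and $\sigma^2=Db^2/4$, so that $\mathbb E\|x_1-\mu\|^2\le\mathbb E\|x_1\|^2\le\sigma^2$. Additivity of variance, together with $s\le t-1$ and $2\log2>1$, gives
$$\mathbb E\|\mu-\mu_{t-1}\|^2\le\frac{\sigma^2}{t-1},\qquad \frac2{\lambda_s}\le\frac{\sqrt{t-1}}{\sigma\sqrt\alpha}.$$
Since $x_t$ is independent of $(u_{t-1},\mu_{t-1},s)$, and $\|u_{t-1}\|<1$, it follows that
$$\mathbb E\langle u_{t-1},\xi_t\rangle=\mathbb E\,\frac{2\langle u_{t-1},\mu-\mu_{t-1}\rangle}{t\lambda_s}\le\frac{\sqrt{t-1}}{t\sigma\sqrt\alpha}\,\mathbb E\|\mu-\mu_{t-1}\|\le\frac1{t\sqrt\alpha},$$
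$$\mathbb E\|\xi_t\|^2\le\frac{t-1}{t^2\sigma^2\alpha}\Big(\sigma^2+\frac{\sigma^2}{t-1}\Big)=\frac1{t\alpha}.$$
Take expectations in (1) and sum over $2\le t\le n$. The terms $\mathbb E\|u_t\|^2$ telescope, $u_1=0$, and $\sum_{t=2}^n1/t\le\log n$. ∎

**Discussion.** This completes the proof of the main result. With unlimited capacity it gives $\mathbb E\,n_{\rm rs}=O(\log n)$, with a constant depending only on $\alpha$.

For $\delta_t=1/t$ the same calculation gives more. The ratio $\log(2s)/s$ is nonincreasing on the positive integers, so it is at least $(\log t)/(t-1)$ for $s\le t-1$. We may therefore replace $\alpha$ by $\alpha\log t$ in the estimates for step $t$. Summing gives $\mathbb E\,n_{\rm drift}=O(\sqrt{\log n})$.

We turn to storage. Fix an integer $m\ge2k$ and define
$$W_t=B_t\big(\mu_t,\ d_{2k}(t)+4\lambda_t\big).$$
Call time $t$ *crowded* if $|W_t|>m$. This is a property of the data, independent of when queries occur. The next proposition is proved in Appendix A.

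**Proposition 4 (Reservoir size and capacity queries).**

*(a) A query at an uncrowded time returns at most $m$ points. After a step without a query, $|\mathcal R|\le c_{\max}$.*

*(b) Let the points be i.i.d., and let $\beta_n$ be the expected number of crowded times up to $n$. If $c_{\max}\ge m+k$, then*
$$\mathbb E\,n_{\rm cap}\le(1+m/k)\log n+2\beta_n.$$

*(c) Suppose also that $D\ge3$, that $\delta_t=1/t$, and that the points have a bounded density which is bounded away from zero near its mean. Then $\sup_n\beta_n<\infty$ for $m=2k+6$.*

**Discussion.** The proof of the $O(k)$ storage bound [CS, Proposition 6] uses three premises: distances have no ties, doubling a radius multiplies the number of points by at most a constant $c$, and $\lambda_t/d_k(t)\to0$. Under these premises, for large $t$,
$$|W_t|\le|B_t(\mu_t,2d_{2k}(t))|\le2ck.$$
Part (a) with $m=2ck$ therefore recovers that bound.

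Part (c) gives a sufficient condition on the distribution itself, which is met by the uniform data used in [CS]. Under it, take $c_{\max}=3k+6$. Almost surely $|\mathcal R|\le3k+6$ for all large $t$, and the total number of queries satisfies
$$\mathbb E\,n_{\rm rs}\le\Big(9+\frac2{\sqrt\alpha}+\frac1\alpha\Big)\log n+O(1).$$
The additive constant depends on the distribution and on $D,b,k,\alpha$.

## 4 Evaluation of the Hypotheses

Three examples explain the qualifications above. Each has $D=1$ and $\delta_t=1/t$.

**Crowded data.** Let the points be i.i.d. uniform on $[-b/2,b/2]$. Divide the interval into $N=\lceil t^{2/3}\rceil$ equal cells. The probability that some cell is empty at time $t$ is at most $Ne^{-t/N}$, which is summable. So, almost surely, all cells are occupied for all large $t$.

Since $\lambda_t$ is nonincreasing, the reservoir always contains $B_t(\mu_t,\lambda_t/2)$. The corresponding interval covers $\Omega(t^{1/6})$ cells, so $|\mathcal R|\to\infty$ almost surely. For any finite $c_{\max}$, every sufficiently late step then makes a query. Thus neither the $O(k)$ size bound nor a logarithmic bound that includes capacity queries holds for all distributions.

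**Adversarial streams.** Take $\alpha=1/2$ and $c_{\max}=\infty$. After a query at time $s$, repeatedly supply an endpoint of $[-b/2,b/2]$ farthest from $\mu_s$. Then $|\mu_t-\mu_s|\ge b(t-s)/(2t)$, so the next query comes no later than the first $t$ with
$$\frac{t-s}{t}\ge\sqrt{\frac{\log(2s)}s}.$$
The right side is at most $\sqrt{\log 2}<1$, so this takes $O(\sqrt{s\log(2s)})$ steps. Hence $n_{\rm drift}=\Omega(\sqrt{n/\log n})$, and boundedness alone does not suffice for Proposition 3.

**Admission radius.** Line 16 of Algorithm 1 in [CS] sets the radius to the largest distance of a current reservoir point. This differs from their Equation 4, and exactness requires the latter. Take $k=1$, $x_1=0$ and $x_2=x_3=\varepsilon$, with $0<\varepsilon<\min(b,\lambda_1)/2$. Line 16 gives radius zero, so $x_2$ and $x_3$ are not admitted, and no further query occurs. The output at time 3 is $0$, although $\varepsilon$ is closer to $\mu_3=2\varepsilon/3$.

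## 5 Conclusion

The main guarantee of CoverSumm follows from the triangle inequality and one second-moment calculation. Charging queries to the squared normalized drift handles their data-dependent timing directly and gives a bound with no dependence on dimension. Storage and capacity queries depend on a different quantity, the number of points near the centroid, and are controlled whenever crowded times are rare.

## Appendix A Theoretical Proofs

Propositions 1–3 do not use this appendix.

### A.1 Proof of Proposition 4(a)

A query at time $t$ returns a subset of $W_t$. A step without a query starts with fewer than $c_{\max}$ points and adds at most one. ∎

### A.2 Proof of Proposition 4(b)

Consider the pairs of consecutive query times $s<s'\le n$ in which $s'$ is a capacity query. At most $\log_4n$ pairs have $s'>4s$. In expectation, at most $\beta_n$ pairs have $s$ crowded. In each remaining pair, the reservoir grows from at most $m$ points to at least $m+k$. Mark the first $k$ admission times between $s$ and $s'$.

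We claim that $x_t\in W_t$ at every marked time $t$. Fewer than $2k$ points of $\mathcal X_t$ lie at distance less than $d_k(s)$ from $\mu_s$: at most $k-1$ belong to $\mathcal X_s$, and any later one is among the at most $k$ admitted. Since $\|\mu_t-\mu_s\|<\lambda_s/2$, this gives $d_{2k}(t)\ge d_k(s)-\lambda_s/2$. Also $\lambda_s\le2\lambda_t$, because $t\le4s$ and $\delta_t\le\delta_s$. Therefore
$$\|x_t-\mu_t\|\le d_k(s)+\tfrac32\lambda_s\le d_{2k}(t)+2\lambda_s\le d_{2k}(t)+4\lambda_t,$$
which proves the claim.

The ball defining $W_t$ is a symmetric function of $x_1,\ldots,x_t$. Hence
$$\Pr(x_t\in W_t,\ |W_t|\le m)=\frac1t\,\mathbb E\big[|W_t|\,\mathbf 1\{|W_t|\le m\}\big]\le\frac mt.$$
Time 1 is never marked, so the expected number of marked times is at most $m\log n+\beta_n$. Each remaining pair has $k$ marks of its own. Thus
$$\mathbb E\,n_{\rm cap}\le\log_4n+\beta_n+\frac{m\log n+\beta_n}{k}\le\Big(1+\frac mk\Big)\log n+2\beta_n.\qquad∎$$

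### A.3 Proof of Proposition 4(c)

We use Hoeffding's inequality (1963): the mean of $t$ i.i.d. variables in an interval of length $b$ deviates from its expectation by at least $\varepsilon$ with probability at most $2e^{-2t\varepsilon^2/b^2}$. Implied constants below are independent of $t$.

Put $\rho_i=\|x_i-\mu\|$ for $i\le t$, and let
$$w=t^{-1/2}\log t,\qquad a=(t^{-1}\log^2t)^{1/D}.$$
For large $t$ we have $4\lambda_t\le w\le a$. Each of the following events has probability summable in $t$.

1. *$\|\mu_t-\mu\|>w$.* Hoeffding's inequality in each coordinate bounds the probability by $2D\exp(-2\log^2t/(Db^2))$.

2. *Fewer than $2k$ indices have $\rho_i\le a$.* The lower bound on the density gives $p=\Pr(\rho_1\le a)=\Omega(t^{-1}\log^2t)$. Fix $2k$ disjoint groups of $\lfloor t/(2k)\rfloor$ indices. On this event some group has no index with $\rho_i\le a$. The probability is thus at most $2k\,e^{-p\lfloor t/(2k)\rfloor}=e^{-\Omega(\log^2t)}$.

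3. *Some index $i$ has $\rho_i\le a$, and seven other indices $j$ have $\rho_i\le\rho_j\le\rho_i+3w$.* Given $\rho_i\le a$, this shell has volume $O(a^{D-1}w)$. Independence, the upper bound on the density, and $D\ge3$ bound the probability by
$$O\big(ta^D\,(ta^{D-1}w)^7\big)=O\big(t^{-7/6}\log^{23}t\big).$$

Suppose none of these events occurs, and let $\rho_i$ be the $2k$-th smallest of $\rho_1,\ldots,\rho_t$. Then $\rho_i\le a$ and $d_{2k}(t)\le\rho_i+w$. Every $x_j\in W_t$ therefore has $\rho_j\le\rho_i+3w$. At most six such indices rank after $i$, so $|W_t|\le2k+6$. Hence $\sum_t\Pr(t\text{ is crowded})<\infty$. ∎

## Appendix B Additional Related Work

**Cached neighbour sets.** Keeping a margin of extra candidates goes back to the neighbour lists of Verlet (1967). Song & Roussopoulos (2001) use it for a moving nearest neighbour query, and Qi et al. (2018) survey such safe-region methods. Alpay & Kılıçtaş (2026) use a similar certificate for moving points. The pruning in Proposition 1 is the branch-and-bound rule of Fukunaga & Narendra (1975).

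**Counting updates.** Our tools are standard, and our contribution is their application to CoverSumm. Relating the frequency of threshold crossings to accumulated variance is familiar from Wald's second identity and from event-triggered sampling (Åström & Bernhardsson, 2002). Expanding a squared error one step at a time is the basic calculation of stochastic approximation (Robbins & Monro, 1951). Felber & Ostrovsky (2015) use a potential argument to bound the updates needed to track a stream in terms of its total relative variation. The symmetry argument in Appendix A.2 is backwards analysis (Seidel, 1993).
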